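# DIFFERENTIABILITY OF THE LAW OF A RANDOMLY PERTURBED MORSE PROGRAM

Claude

*Autonomous unpublished manuscript*

## Abstract

Fujiwara [11], following Spingarn and Rockafellar [19], proved that almost every perturbation of a sufficiently smooth program is a Morse program. He also proved that the number of critical points of a proper Morse program is locally constant. Suppose now that the data depend on a parameter $\theta$:

$$(S_\theta)\qquad \underset{x\in X}{\text{minimize}}\ \{f(x,\theta)\ \text{ subject to }\ g(x,\theta)\le 0,\ h(x,\theta)=0\}.$$

Here $X\subset R^n$ is compact and is defined by fixed polynomial constraints with independent active gradients. As $\theta$ moves, a perturbed program still passes through degenerate programs. Critical points appear and vanish there, and the feasible set changes its topology.

We show that these transitions can be averaged out to any prescribed order. Add to $(f,g,h)$ a random polynomial map of degree $d\ge 3k-1$ whose coefficients have a Schwartz density, and let the data be $C^{4k}$. Call the connected component of a program in the space of strong Morse programs its *Morse type*. Then **the law of the Morse type is a $C^{k-1,1}$ function of $\theta$ in total variation** (Theorem D). For example, the probability of having exactly $i$ local minimizers is $C^{k-1,1}$. We assume no convexity, and no constraint qualification on $g$ and $h$. The required degree and differentiability do not depend on the numbers of variables and constraints.

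This follows from a strengthening of the jet transversality theorem. A generic map avoids any closed semialgebraic set of $r$-jets of codimension greater than $n$. Over a compact set, the maps that avoid it fall into chambers. For $C^{k(r+2)}$ data and perturbations of degree $d\ge r$, the law of the chamber is $C^{k-1,1}$ with

$$k=\left\lfloor \frac{d+1}{r+1}\right\rfloor ,$$

and in general it is not $C^k$ (Theorems A, B). For smooth Gaussian fields with nondegenerate jets the law is $C^\infty$ (Theorem C). We apply this to the topology of the feasible set (Theorem E), to critical values (Theorem F), and to moments (Theorem G). For Morse programs themselves we do not determine the least sufficient degree; it lies between $k$ and $3k-1$.

Smoothness would be immediate if a change of $\theta$ could be absorbed into the random coefficients. In general it cannot, and the laws of the data for different $\theta$ may be mutually singular. Transversality alone then gives only continuity.

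Smoothing by averaging was studied for market demand by Araujo and Mas-Colell [2] and by Dierker, Dierker and Trockel [9]. For the event that a Gaussian field stays below a level, Azaïs and Wschebor obtained higher derivatives on an interval [3]. In higher dimension they obtained one derivative and indicated a second [4]. Beliaev, Muirhead and Rivera [6] analyzed general topological events through the smooth part of the discriminant. Beliaev, McAuley and Muirhead [5] gave conditions under which the asymptotic density of planar excursion components is $C^1$ in the level; our results concern compact domains and do not contain theirs. We know of no earlier theorem giving derivatives of all orders for arbitrary topological events.

The proof borrows two ideas. The first is the reduction to polynomials by Kergin interpolation, used by Gass and Stecconi [13] and by Ancona and Letendre [1] to bound moments. The second is the resolution of a discriminant by its multiple point spaces, as in Vassiliev [20], Goryunov and Mond [14], and Gabrielov, Vorobjov and Zell [12]. We combine them with Stokes' theorem. As in the recursion of [3], each derivative brings in one more point.

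## TABLE OF CONTENTS

I. Basic Definitions and Notation

II. Affine Families

1. Multiple Points of a Wall
2. Resolution of an Invariant
3. Derivatives

III. Polynomial and Gaussian Perturbations

IV. Programs with Fixed and Variable Constraints

V. Appendix

## I. Basic Definitions and Notation

Throughout, $X$ is a compact set in the interior of a closed ball $B\subset R^n$, and $\Theta$ is open in $R^q$. The integers $k\ge1$ and $r\ge0$ are given. We write $\mathcal H^e$ for Hausdorff measure.

For $F:R^n\to R^s$, the *jet* $j^rF(x)$ consists of $x$ and the partial derivatives of $F$ at $x$ of order at most $r$. It is a point of a Euclidean space $J^r$. Jets are always taken in the variable $x$.

Let $\mathcal P_d$ be the space of polynomial maps $R^n\to R^s$ of degree at most $d$. A *random polynomial of degree $d$* is a random element of $\mathcal P_d$ whose coefficients have a joint density in the Schwartz class. This density may have arbitrarily small support.

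For a continuous function $\Phi$ on a ball, $\|\Phi\|_k$ is the largest $L^\infty$ norm of its distributional derivatives of orders $0,\dots,k$. It is finite iff $\Phi\in C^{k-1,1}$. Bounds on this norm pass to sums, averages and pointwise limits.

**Definition.** A *wall of order $r$* is a closed semialgebraic set $\Sigma\subset J^r$ that lies over $X$ and has codimension at least $n+1$. A map $F$ *avoids* $\Sigma$ if $j^rF(x)\notin\Sigma$ for all $x\in X$.

The maps avoiding $\Sigma$ form an open subset of $C^r(B,R^s)$. Its countably many components are the *chambers*. An *invariant* is a real function $\chi$ that is constant on each chamber. We put $\chi=0$ outside the chambers.

**Definition.** Let $F_\theta$ be a random map for each $\theta\in\Theta$. Its *chamber law is $C^{k-1,1}$ in total variation* if each $F_\theta$ avoids $\Sigma$ almost surely, and each point of $\Theta$ is the center of a ball on which

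$$\sup_{|\chi|\le1}\ \|\,\theta\mapsto E\chi(F_\theta)\,\|_k<\infty .$$

The supremum is over invariants. The bound says that the vector of chamber probabilities is a $C^{k-1,1}$ map into $\ell^1$. If this holds for all $k$, the law is $C^\infty$.

**Definition.** Maps $\nu_1,\dots,\nu_N:R^n\to R^s$ are *$(k,r)$-ample* if the following holds. For distinct $y_1,\dots,y_t\in X$ and positive integers with $k_1+\dots+k_t\le k$, a linear combination of the $\nu_i$ can be given arbitrary jets of orders $k_l(r+1)-1$ at the points $y_l$.

By Appendix (1), a basis of $\mathcal P_d$ is $(k,r)$-ample when $d\ge k(r+1)-1$. The standard theorems that we use are collected in the Appendix.

## II. Affine Families

Fix a wall $\Sigma$ of order $r$, put $L=k(r+2)$, and consider

$$F(x,\theta,a)=F_0(x,\theta)+\sum_{i=1}^N a_i\nu_i(x,\theta),\qquad a\in R^N. \tag{1}$$

We assume that $F_0$ and the $\nu_i$ are $C^L$ on $R^n\times\Theta$, and that the $\nu_i(\cdot,\theta_0)$ are $(k,r)$-ample. Constants $C$ and $M$ may depend on $\Sigma$, $k$ and the $\nu_i$. They never depend on $F_0$ or on the invariant.

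### 1. Multiple Points of a Wall

Let $Z\subset J^r$ be a closed semialgebraic set over $X$ of codimension at least $n+c$, where $c\in\{0,1\}$. Except in Theorem G we use only $Z=\Sigma$ and $c=1$. For $1\le j\le k$ write $S=(x_1,\dots,x_j)$ and

$$W_j=\{(S,\theta,a)\mid x_1,\dots,x_j\text{ are distinct},\ j^rF(x_i,\theta,a)\in Z\text{ for all }i\}.$$

Although $F_0$ is arbitrary, $W_j$ has a fixed semialgebraic model. The model remains valid where the points $x_i$ come together.

**Lemma 1.** *There is a closed ball $\Theta_0$ about $\theta_0$ and, for each $j\le k$, a finite cover of $X^j$ by open balls $O$ with the following property. To each $O$ belong a semialgebraic set $U\subset(R^n)^j\times R^N$, an invertible matrix function $A$ on $O\times\Theta_0$, and a vector function $b$ on $O\times\Theta_0$, such that*

(a) $\|A\|_{C^k}+\|A^{-1}\|_{C^k}\le C$ *and* $\|b\|_{C^k}\le C\|F_0\|_{C^L(B\times\Theta_0)}$;

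(b) *for $(S,\theta)\in O\times\Theta_0$,*
$$(S,\theta,a)\in W_j\iff (S,\,A(S,\theta)a+b(S,\theta))\in U;$$

(c) $\dim U\le N-cj$.

*The objects $\Theta_0$, $O$, $U$ and $C$ are independent of $F_0$. They can be kept fixed under sufficiently small $C^L$ changes of the $\nu_i$.*

*Proof.* Fix $S^0\in X^j$. Let its distinct entries be $y_1,\dots,y_t$, with multiplicities $k_1,\dots,k_t$. Define $l(i)$ by $x_i^0=y_{l(i)}$.

For $S$ near $S^0$ and a map $\phi$, let $K_{S,l}\phi$ be the Kergin interpolant of $\phi$ at the points $x_i$ with $l(i)=l$, each repeated $r+1$ times (Appendix (1)). Put

$$K_S\phi=(K_{S,l}\phi)_l\in \mathcal E:=\prod_l\mathcal P_{k_l(r+1)-1}.$$

Then

$$j^r\phi(x_i)=j^r(K_{S,l(i)}\phi)(x_i)\qquad(i=1,\dots,j). \tag{2}$$

At $S=S^0$ the interpolants are Taylor polynomials. By ampleness, the map $a\mapsto K_{S^0}\sum a_i\nu_i(\cdot,\theta_0)$ is onto $\mathcal E$. Choose a linear map $\Pi$ that completes it to an isomorphism from $R^N$ to $\mathcal E\times R^{N-\dim\mathcal E}$, and identify the latter space with $R^N$. Define

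$$A(S,\theta)a=\Big(K_S\sum a_i\nu_i(\cdot,\theta),\ \Pi a\Big),\qquad b(S,\theta)=(K_SF_0(\cdot,\theta),\ 0).$$

The matrix $A$ is invertible on a compact neighborhood of $(S^0,\theta_0)$, and remains so under small changes of the $\nu_i$. The formula for $K_S$ uses at most $k(r+1)-1$ derivatives. This gives (a).

Let $U$ be the set of $(S,P,z)$, with $P\in\mathcal E$ and $z\in R^{N-\dim\mathcal E}$, such that the $x_i$ are distinct and $j^rP_{l(i)}(x_i)\in Z$ for all $i$. Then (b) follows from (2).

A polynomial in $\mathcal P_{k_l(r+1)-1}$ can have arbitrary $r$-jets at $k_l$ distinct points. Hence

$$(S,P,z)\mapsto (j^rP_{l(i)}(x_i))_i\in(J^r)^j$$

is a submersion wherever the $x_i$ are distinct. Therefore $\dim U\le nj+N-(n+c)j$, which is (c).

Finally, take a finite subcover of each $X^j$ and a common ball $\Theta_0$. Q.E.D.

From now on $R\ge1+\|F_0\|_{C^L(B\times\Theta_0)}$ and

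$$W_j(\theta)=\{(S,a)\mid (S,\theta,a)\in W_j,\ |a|<R\}.$$

**Lemma 2.** *For $\theta\in\Theta_0$ and $j\le k$, we have $\mathcal H^{N-cj}(W_j(\theta))\le CR^{2N}$. In particular, for every $\theta\in\Theta_0$, the map $F(\cdot,\theta,a)$ avoids $\Sigma$ for almost every $a$.*

*Proof.* Over $O$, the set $W_j(\theta)$ is the image under

$$(S,y)\mapsto(S,A^{-1}(y-b))$$

of a subset of $U$ contained in a ball of radius $CR$. That subset has measure at most $CR^{N-cj}$ by Appendix (2). The map is $CR$-Lipschitz on it by Lemma 1(a). This proves the bound.

For $Z=\Sigma$, the set $W_1(\theta)$ has finite $\mathcal H^{N-1}$ measure. Its projection to $R^N$ is therefore a null set, for every $R$. Q.E.D.

### 2. Resolution of an Invariant

Until Proposition 6 we assume that $F_0$ and the $\nu_i$ are polynomials in $(x,\theta)$. Our estimates will not depend on their degrees. We restrict $\theta$ to an open chord $I$ of $\Theta_0$, parametrized by arc length, and work in

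$$\Omega_j=(R^n)^j\times I\times\{|a|<R\}.$$

We write $W_j$ for the part of $W_j$ in $\Omega_j$, and put $W_0=\Omega_0$. These sets are bounded and semialgebraic. By Lemma 1,

$$\dim W_j\le e_j:=N+1-j.$$

**Lemma 3.** *For $0\le j\le k$ there is a smooth vector field $D_j$ on $\Omega_j$ with $\|D_j\|_{C^{k-1}}\le CR$ and with $d\theta(D_j)=1$ on $W_j$. It is tangent almost everywhere to every $e_j$-dimensional semialgebraic submanifold of $W_j$.*

*Proof.* Put $D_0=\partial_\theta$. For $j\ge1$, define over each ball $O$

$$D^O=\partial_\theta-\big[A^{-1}\big((\partial_\theta A)a+\partial_\theta b\big)\big]\cdot\partial_a .$$

Its local flow fixes $S$ and $Aa+b$. By Lemma 1(b), it preserves $W_j$.

Let $V\subset W_j$ be a semialgebraic submanifold of dimension $e_j$. The set $V\cap\overline{W_j\setminus V}$ has dimension less than $e_j$ (Appendix (2)). Near every other point of $V$, the sets $W_j$ and $V$ coincide, so $D^O$ is tangent to $V$ there.

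Choose fixed functions $\psi_O\in C_c^\infty(O)$ whose sum is $1$ on $X^j$, and put $D_j=\sum\psi_O(S)D^O$. The norm bound follows from Lemma 1(a). Q.E.D.

We use semialgebraic chains with real coefficients (Appendix (3)). A chain can be written $T=\sum c_V[V]$, where the $V$ are disjoint oriented manifolds of the same dimension. We put $|T|=\max|c_V|$. We say that $T$ is *carried* by a set if the $V$ can be chosen inside it. For a chain in $\Omega_j$, the symbol $\partial T$ denotes the part of its boundary that lies in $\Omega_j$.

A bounded semialgebraic map $\phi$ acts on chains even when it is discontinuous. After subdividing and discarding sets of lower dimension, each $V$ is either mapped diffeomorphically onto its image or mapped to a set of lower dimension. It contributes the oriented image in the first case and zero in the second. The resulting map $\phi_*$ is linear, and $(\psi\phi)_*=\psi_*\phi_*$. If $\phi$ is injective, then $|\phi_*T|=|T|$. If $\phi$ is linear, then $\phi_*$ is the usual push-forward of currents. We shall commute $\phi_*$ with $\partial$ only for linear maps that fix $(\theta,a)$.

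Let $p_i:\Omega_j\to\Omega_{j-1}$ omit $x_i$, and let permutations $\sigma$ act on $x_1,\dots,x_j$. Put

$$\delta=\sum_{i=1}^j(-1)^{i-1}(p_i)_*,\qquad \operatorname{Alt}=\frac1{j!}\sum_\sigma \operatorname{sgn}(\sigma)\,\sigma_* .$$

Both operators commute with $\partial$. As for ordered simplices, $\delta\operatorname{Alt}=\operatorname{Alt}\delta$. A chain is *alternating* if it is fixed by $\operatorname{Alt}$.

Let $\Delta\subset\Omega_0$ be the projection of $W_1$. It is relatively closed, since $\Sigma$ is closed and $X$ is compact. Fix an invariant $\chi$ with $|\chi|\le1$. The function $\chi(F(\cdot,\theta,a))$ is constant on each of the finitely many components of $\Omega_0\setminus\Delta$. With the standard orientation, it defines an $(N+1)$-chain $T_0$.

**Lemma 4.** *There are alternating $e_j$-chains $T_j$, for $1\le j\le k$, such that $T_j$ is carried by $W_j$ and*

$$\delta T_j=\partial T_{j-1},\qquad |T_j|\le C .$$

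*Proof.* Define $Y_j\subset\Omega_j$ like $W_j$, but allow repeated points. Put $Y_0=\Delta$. Each $Y_j$ is closed in $\Omega_j$.

For $(\theta,a)\in\Delta$, choose semialgebraically a point $x_*(\theta,a)\in X$ at which the jet of $F$ lies in $\Sigma$. Define injections $\kappa:Y_j\to Y_{j+1}$ by

$$\kappa(x_1,\dots,x_j,\theta,a)=(x_*(\theta,a),x_1,\dots,x_j,\theta,a).$$

We have $p_1\kappa=\mathrm{id}$ and $p_{i+1}\kappa=\kappa p_i$. Hence, on chains carried by $Y_j$,

$$\delta\kappa_*+\kappa_*\delta=\mathrm{id}. \tag{3}$$

For $j=0$ the second term is absent.

Suppose that $T_0,\dots,T_j$ have been constructed, with $j<k$. The chain $\partial T_j$ is alternating and is carried by $Y_j$. If $j\ge1$, it also satisfies

$$\delta\partial T_j=\partial\delta T_j=\partial\partial T_{j-1}=0 .$$

Put

$$T_{j+1}=\operatorname{Alt}\,\kappa_*\,\partial T_j .$$

By (3), $\delta T_{j+1}=\operatorname{Alt}\partial T_j=\partial T_j$.

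The part of an alternating chain on a diagonal $\{x_i=x_l\}$ is zero, because the transposition of $i$ and $l$ both fixes it and reverses its sign. Thus $T_{j+1}$ is carried by $W_{j+1}$.

It remains to bound the coefficients. Since $\kappa$ is injective and $\operatorname{Alt}$ is an average, $|T_{j+1}|\le|\partial T_j|$. Triangulate $\overline{W_j}$ compatibly with $\Omega_j$ and $T_j$. Consider an open $(e_j-1)$-simplex in $\Omega_j$ that is a face of exactly $\beta\ge1$ simplices of dimension $e_j$. Its coefficient in $\partial T_j$ has absolute value at most $\beta|T_j|$. At each of its points $z$,

$$\dim H_{e_j}(\overline{W_j},\overline{W_j}\setminus\{z\})=\beta-1,$$

where homology has real coefficients.

For $j=0$ we have $\beta=2$. For $j\ge1$, Lemma 1(b) shows that $\overline{W_j}$ is homeomorphic near $z$ to an open subset of the product of some $\overline U$ with a line. There are finitely many of these products, and they are fixed semialgebraic sets. Their local Betti numbers are therefore bounded (Appendix (2)). Hence $\beta\le C$, whatever the degrees of $F_0$ and the $\nu_i$, and $|T_{j+1}|\le C|T_j|$. Q.E.D.

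### 3. Derivatives

Call a smooth form on $\Omega_j$ *admissible* if it vanishes for $|a|\ge R'$, for some $R'<R$. An admissible $(N-j)$-form $\omega$ defines a distribution $\Lambda_j[\omega]$ on $I$ by

$$\langle\Lambda_j[\omega],\eta\rangle=T_j\big(\eta(\theta)\,d\theta\wedge\omega\big),\qquad \eta\in C_c^\infty(I).$$

Write $\iota_D$ for contraction with $D$, and put $\delta^*=\sum(-1)^{i-1}p_i^*$.

**Lemma 5.** *For admissible $\omega$,*

$$\|\Lambda_j[\omega]\|_{L^\infty(I)}\le CR^{2N}\sup|\omega|\qquad(0\le j\le k), \tag{4}$$

$$\frac{d}{d\theta}\Lambda_j[\omega]=\Lambda_j[\iota_{D_j}d\omega]-\Lambda_{j+1}[\iota_{D_{j+1}}\delta^*\omega]\qquad(0\le j<k). \tag{5}$$

*Proof.* The coarea formula gives

$$|\langle\Lambda_j[\omega],\eta\rangle|\le |T_j|\,\sup|\omega|\int_I|\eta(\theta)|\,\mathcal H^{N-j}(W_j(\theta))\,d\theta ,$$

where $W_0(\theta)=\{|a|<R\}$. Now (4) follows from Lemmas 2 and 4.

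Since $d\eta\wedge\omega=d(\eta\omega)-\eta\,d\omega$ and $\partial T_j=\delta T_{j+1}$, we have

$$\Big\langle\frac{d}{d\theta}\Lambda_j[\omega],\eta\Big\rangle=-T_j(d\eta\wedge\omega)=T_j(\eta\,d\omega)-T_{j+1}(\eta\,\delta^*\omega). \tag{6}$$

Let $\alpha$ be a form of degree $e_i$, and let $V$ be one of the manifolds of $T_i$. The form $d\theta\wedge\alpha$ vanishes on $V$, because its degree exceeds $\dim V$. By Lemma 3, $D_i$ is tangent to $V$ almost everywhere and $d\theta(D_i)=1$. Contracting with $D_i$ gives

$$\alpha=d\theta\wedge\iota_{D_i}\alpha\qquad\text{almost everywhere on }V.$$

Applying this to both terms on the right of (6) gives (5). Q.E.D.

We now return to $C^L$ data and to $\theta\in\Theta_0$. For a weight $\rho$ on $R^N$, put

$$\Phi(\theta)=\int\chi(F(\cdot,\theta,a))\,\rho(a)\,da .$$

**Proposition 6.** *If $|\chi|\le1$ and $\rho\in C_c^\infty(\{|a|<R\})$, then $\|\Phi\|_k\le CR^M\|\rho\|_{C^k}$ on $\Theta_0$.*

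*Proof.* Chambers are open. So Lemma 2 and dominated convergence show that $\Phi$ is continuous in $\theta$. They also show that $\Phi(\theta)$ is continuous under $C^L$ convergence of $F_0$ and the $\nu_i$.

First let the data be polynomial. On a chord $I$ we have $\Phi=\Lambda_0[\rho\,da_1\wedge\dots\wedge da_N]$. Applying (5) $i$ times, with $i\le k$, gives

$$\Phi^{(i)}=\sum_{j=0}^i\Lambda_j[\omega_{ij}] .$$

The forms $\omega_{ij}$ are admissible. Their coefficients are linear in the derivatives of $\rho$ of order at most $k$. They are polynomial, of degree at most $k$, in the derivatives of $D_0,\dots,D_k$ of order at most $k-1$. Lemma 3 and (4) therefore give

$$\|\Phi^{(i)}\|_{L^\infty(I)}\le CR^{2N+k}\|\rho\|_{C^k},$$

uniformly over all chords.

By Fubini's theorem, the same bound holds on $\Theta_0$ for the distributional derivative $\partial_v^i\Phi$ in any unit direction $v$. Every partial derivative of order $i$ is a fixed linear combination of such derivatives. This proves the estimate for polynomial data.

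In general, approximate $F_0$ and the $\nu_i$ by polynomials in $C^L(B\times\Theta_0)$, and replace $R$ by $2R$. By the last assertion of Lemma 1, the constants are uniform along the approximation. The estimate passes to the pointwise limit. Q.E.D.

A Schwartz function is a sum $\rho=\sum_{i\ge0}\rho_i$, where $\rho_i\in C_c^\infty(\{|a|<2^{i+1}\})$ and $\|\rho_i\|_{C^k}$ decays faster than every power of $2^{-i}$. Apply Proposition 6 to $\rho_i$ with $R=2^{i+1}(1+\|F_0\|_{C^L})$, and sum. We obtain

**Theorem A.** *Let $\Sigma$ be a wall of order $r$. Let the family (1) be $C^{k(r+2)}$, with the $\nu_i(\cdot,\theta_0)$ being $(k,r)$-ample, and let $a$ have a Schwartz density. Then there are a ball $\Theta_0$ about $\theta_0$ and constants $C$, $M$, all independent of $F_0$, with the following properties. For each $\theta\in\Theta_0$, the map $F(\cdot,\theta,a)$ avoids $\Sigma$ almost surely. For every bounded invariant $\chi$,*

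$$\|\,\theta\mapsto E\chi(F(\cdot,\theta,a))\,\|_k\le C\big(1+\|F_0\|_{C^{k(r+2)}(B\times\Theta_0)}\big)^M\sup|\chi| .$$

## III. Polynomial and Gaussian Perturbations

For polynomial perturbations, Theorem A gives the exact order.

**Theorem B.** *Let $P$ be a random polynomial of degree $d\ge r$, and let $k=\lfloor (d+1)/(r+1)\rfloor$.*

(a) *For every wall of order $r$ and every $F_0\in C^{k(r+2)}$, the chamber law of $F_0(\cdot,\theta)+P$ is $C^{k-1,1}$ in total variation. The same holds with any smaller positive integer in place of $k$.*

(b) *Let $s=1$. For every $n$, $r$, $d$ and every such $P$, there are a set $X$, a wall of order $r$ and a polynomial $F_0$ for which the probability of one chamber is not $C^k$.*

*Proof.* For (a), apply Theorem A at each $\theta_0$, with the $\nu_i$ a basis of $\mathcal P_d$.

For (b), note that $k+1\le d+2\le(k+1)(r+1)$. Choose distinct points $y_0,\dots,y_k$ on the first coordinate axis, and multiplicities $1\le\mu_i\le r+1$ with $\sum\mu_i=d+2$.

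The divided difference along the axis with these nodes and multiplicities is a sum $\lambda_0+\dots+\lambda_k$. Here $\lambda_i$ is a nonzero linear functional of the $(\mu_i-1)$-jet at $y_i$. The sum vanishes on $\mathcal P_d$ and equals $1$ on $x_1^{d+1}$, where $x_1$ now denotes the first coordinate. Since $\mu_1+\dots+\mu_k\le d+1$, the functionals $\lambda_1,\dots,\lambda_k$ are independent on $\mathcal P_d$.

Take $X=\{y_0,\dots,y_k\}$ and $\Sigma=\bigcup_i\{x=y_i,\ \lambda_i=0\}$. This is a wall, and the maps with all $\lambda_i>0$ form a chamber. Let $P_0$ be a point at which the density of $P$ is positive, and put $F_0=\theta x_1^{d+1}-P_0$. Then

$$\sum_{i=0}^k\lambda_i(F_0+P)=\theta .$$

So the chamber has probability zero for $\theta\le0$.

The vector $(\lambda_i(P-P_0))_{i=1}^k$ has a continuous density $\varphi$ with $\varphi(0)>0$. For $\theta>0$, the probability of the chamber is the integral of $\varphi$ over a simplex of volume $\theta^k/k!$ lying within $O(\theta)$ of the origin. It therefore equals $(\varphi(0)/k!+o(1))\theta^k$. A $C^k$ function that vanishes for $\theta\le0$ is $o(\theta^k)$. Q.E.D.

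**Definition.** A Gaussian field $\xi:R^n\times\Theta\to R^s$, not necessarily centered, is *smooth and nondegenerate* if two conditions hold. Its paths are almost surely $C^\infty$ in $(x,\theta)$. For each $\theta$, its $x$-derivatives up to any finite order at finitely many distinct points of $X$ have a nonsingular covariance matrix.

**Theorem C.** *If $\xi$ is smooth and nondegenerate, then for every wall the chamber law of $\xi(\cdot,\theta)$ is $C^\infty$ in total variation.*

*Proof.* Fix $k$ and $\theta_0$. Let $a_1,a_2,\dots$ be an orthonormal basis of the closed span in $L^2$ of the centered values of the components of $\xi$. Put $\nu_i=E[a_i\xi]$. These maps are smooth by Appendix (5).

A nonzero linear functional $\lambda$ of jets at distinct points of $X$ has variance $\sum_i\lambda(\nu_i(\cdot,\theta_0))^2>0$. Hence finite combinations of the $\nu_i(\cdot,\theta_0)$ realize any finite set of jets.

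We need one $N$ that serves for all configurations. Use the notation of Lemma 1. For each $S^0\in X^j$ with $j\le k$, some $N$ makes

$$a\mapsto K_S\sum_{i\le N}a_i\nu_i(\cdot,\theta_0)$$

surjective at $S=S^0$, and hence for $S$ near $S^0$. By compactness, finitely many of these neighborhoods cover all the $X^j$. Take the largest of their values of $N$. If a point occurs $u$ times in $S$, then $K_S\phi$ determines the jet of $\phi$ of order $u(r+1)-1$ at that point. Surjectivity therefore shows that $\nu_1,\dots,\nu_N$ are $(k,r)$-ample at $\theta_0$.

The Gaussian field $F_0=\xi-\sum_{i\le N}a_i\nu_i$ is independent of $(a_1,\dots,a_N)$. Apply Theorem A conditionally on $F_0$. The ball $\Theta_0$ and the constants are not random, and the bound is integrable by Appendix (5). Taking expectations proves the result for this $k$, which was arbitrary. Q.E.D.

**Remark.** Let $\zeta$ be the centered stationary field with covariance $e^{-|x-y|^2/2}$. Theorem C applies to $\xi(x,\theta)=\zeta(\theta_1x)-\theta_2$ for $\theta_1>0$. By analyticity and ergodicity, the path on any ball determines $\theta$. Thus the laws of the maps are mutually singular, while the chamber law is $C^\infty$. Nondegeneracy excludes fields that satisfy a linear differential equation, such as monochromatic random waves.

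## IV. Programs with Fixed and Variable Constraints

Let

$$X=\{x\mid G(x)\le0,\ H(x)=0\}$$

be compact, where $G$ and $H$ are polynomial maps. Equality constraints are always counted as active. We assume throughout this section that the gradients of the active fixed constraints are independent at each point of $X$. Balls, boxes, simplices and spheres are examples. A *face* of $X$ is the manifold on which a given set of fixed constraints is exactly the active set.

We identify a map $F=(f,g,h)$, with values in $R\times R^m\times R^p$, with the program

$$\underset{x\in X}{\text{minimize}}\ \{f(x)\ \text{ subject to }\ g(x)\le0,\ h(x)=0\}.$$

**Definition** (cf. [11], [16]). A feasible point is *critical* if the gradients of $f$ and of all active constraints, fixed and variable, are linearly dependent. A critical point is *nondegenerate* if

(a) the active constraint gradients are independent;

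(b) the multipliers of the active inequalities are nonzero;

(c) the Hessian of the Lagrangian is a nondegenerate quadratic form on the tangent space of the active constraints.

The *kind* of a nondegenerate critical point consists of its active set, the signs in (b), and the index in (c). A program is a *strong Morse program* if all its critical points are nondegenerate.

Unlike [11], we impose conditions only at feasible points, and we allow multipliers of equalities to vanish. The kind determines whether a point is a Kuhn–Tucker point and whether it is a local minimizer.

We use four sets of jets:

- $Z\subset J^2$, the jets of programs at critical points;
- $\Sigma_2\subset Z$, the degenerate ones;
- $\Sigma_2'=\Sigma_2\cup(Z\cap\{f=0\})$;
- $\Sigma_1$, the $1$-jets of $(g,h)$ at feasible points where (a) fails.

**Lemma 7.** *The set $Z$ is closed and semialgebraic, of codimension at least $n$. The sets $\Sigma_2$ and $\Sigma_2'$ are walls of order $2$, and $\Sigma_1$ is a wall of order $1$.*

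*Proof.* All four sets are semialgebraic. The sets $Z$ and $\Sigma_1$ are closed, because feasibility, activity and linear dependence persist in limits.

Consider a critical jet close to a nondegenerate one. Its active set is contained in that of the nondegenerate jet. It cannot be smaller, for then a multiplier would vanish in the limit. So (a), (b) and (c) persist. Hence $\Sigma_2$ and $\Sigma_2'$ are closed.

Fix a face of dimension $e$ and a set of $u$ active variable constraints. Lying on the face and making these constraints vanish imposes $n-e+u$ conditions. If $u>e$, this is already at least $n+1$.

Let $u\le e$. Failure of (a) means that the $u\times e$ matrix of derivatives along the face has rank less than $u$. This is impossible for $u=0$. Otherwise it imposes $e-u+1$ further conditions, for a total of $n+1$.

Where (a) holds, criticality imposes $e-u$ conditions on $Df$, for a total of $n$. On the resulting manifold of jets, the multipliers, the Hessian of $f$ and the value of $f$ vary freely. Failure of (b), failure of (c), and the equation $f=0$ each have positive codimension in it. Q.E.D.

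**Definition.** The *Morse type* of a strong Morse program is its chamber for $\Sigma_2$.

Two subsets of $X$ are *isotopic* if one is carried to the other by an isotopy of $X$ that preserves each face. The next lemma is standard in substance (cf. [11, Theorem F], [16]).

**Lemma 8.** (a) *The number of critical points of each kind is an invariant for $\Sigma_2$. The number of those with $f<0$ is an invariant for $\Sigma_2'$.*

(b) *Constraint maps of class $C^2$ in the same chamber for $\Sigma_1$ have isotopic feasible sets.*

*Proof.* (a) Let $F$ be a strong Morse program. At each critical point, the Lagrange equations for the active set have a nonsingular Jacobian. For every program $C^2$ close to $F$, these equations have exactly one nearby solution. It is a critical point of the same kind, with a nearby value.

By the proof of Lemma 7, every nearby critical point has the same active set, so it is this solution. Since $Z$ is closed and $X$ is compact, $F$ has finitely many critical points, and no others appear.

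(b) Join the two maps inside the chamber by a polygon with $C^2$ vertices. Consider one segment, with parameter $t$. Near each feasible pair $(x,t)$ there is a $C^1$ field $V$ such that

$$\partial_t\gamma+D\gamma\,V=0$$

for every constraint $\gamma$, fixed or variable, that is active at that pair. Take the neighborhood small enough that the other inequalities remain strict.

Combine these fields with cutoffs whose sum is $1$ near the compact set of feasible pairs. The resulting flow preserves each face of $X$ and carries the feasible sets onto one another. Q.E.D.

Let $(S_\theta^P)$ be the program $(f,g,h)(\cdot,\theta)+P$, where $P$ is a random polynomial of degree $d$. Theorem B(a) with $r=2$, together with Lemmas 7 and 8, gives

**Theorem D.** *If $f,g,h$ are $C^{4k}$ in $(x,\theta)$ and $d\ge3k-1$, then for every $\theta$ the program $(S_\theta^P)$ is almost surely a strong Morse program. The law of its Morse type is $C^{k-1,1}$ in total variation. In particular, so is the joint law of the numbers of critical points, Kuhn–Tucker points and local minimizers.*

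Using $\Sigma_1$ and $r=1$ instead, we obtain

**Theorem E.** *If $g,h$ are $C^{3k}$ in $(x,\theta)$ and $d\ge2k-1$, then the law of the isotopy class of the feasible set of $(S_\theta^P)$ is $C^{k-1,1}$ in total variation.*

This covers the probability that the feasible set is nonempty, is connected, has prescribed Betti numbers, or joins two given faces of $X$.

Now fix a collection of kinds. Let $w_i$ be the $i$-th smallest objective value at critical points of these kinds, counted with multiplicity. Put $w_i=+\infty$ if there are fewer than $i$ such points.

**Theorem F.** *Under the assumptions of Theorem D, the function $\Pr\{w_i(S_\theta^P)\le t\}$ is locally $C^{k-1,1}$ in $(\theta,t)$ jointly.*

*Proof.* Apply Theorem B(a) to the wall $\Sigma_2'$ and the family $(f-t,g,h)$, with parameter $(\theta,t)$. Off this wall, the event says that at least $i$ critical points of the chosen kinds have negative value. Its indicator is an invariant by Lemma 8(a). Q.E.D.

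In the Gaussian case we can also treat unbounded invariants. Let $\mathcal N$ be the number of critical points.

**Theorem G.** *Let $(f,g,h)$ be a smooth and nondegenerate Gaussian field. Then the conclusions of Theorems D, E and F hold for every $k$. Moreover, $E\chi$ is $C^\infty$ in $\theta$ for every function $\chi$ of the Morse type such that $|\chi|$ is bounded by a polynomial in $\mathcal N$.*

*Proof.* For the first assertion, use Theorem C in place of Theorem B.

For the second, fix $j$ and decompose the field as in the proof of Theorem C, with $k=j$ and $r=2$. Apply Lemma 2 to the set $Z$ of Lemma 7, with $c=0$. The fiber of $W_j(\theta)$ over $a$ has $\mathcal N(\mathcal N-1)\cdots(\mathcal N-j+1)$ points. By Appendix (4),

$$\int_{|a|<R}\mathcal N(\mathcal N-1)\cdots(\mathcal N-j+1)\,da\le CR^{2N}\qquad(R\ge1+\|F_0\|_{C^L}).$$

Sum over dyadic shells against the Gaussian density of $a$, and average over $F_0$. This shows that every moment of $\mathcal N$ is locally bounded in $\theta$; the argument is essentially that of [1] and [13]. Hence $E\chi^2$ is locally bounded.

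Let $\chi_0=\chi\,1_{\{|\chi|\le1\}}$, and let $\chi_i=\chi\,1_{\{2^{i-1}<|\chi|\le2^i\}}$ for $i\ge1$. These are bounded invariants. Fix $l\ge1$. On a small ball, the second moment bound and the first assertion give

$$\|E\chi_i\|_{C^0}\le C2^{-i},\qquad \|E\chi_i\|_{C^{3l}}\le C2^{i}.$$

By Appendix (6), $\|E\chi_i\|_{C^l}\le C2^{-i/3}$. So $E\chi=\sum E\chi_i$ converges in $C^l$. Q.E.D.

Each component of the feasible set contains a local minimizer. Hence Theorem G applies to every moment of the number of components.

Finally, the degree in Theorem D must grow linearly with $k$.

**Proposition 9.** *Let $X=[-1,1]$, with no variable constraints, and let $P$ be any random polynomial of degree $d\ge1$. There is a polynomial $f(x,\theta)$ for which the law of the Morse type is not $C^d$.*

*Proof.* Choose $P_0$ at which the density of $P$ is positive, and put $f=\theta x^{d+1}-P_0$. The derivative of the perturbed objective is $(d+1)\theta x^d+Q$. Here $Q=(P-P_0)'$ has a continuous density on $\mathcal P_{d-1}$ that is positive at $0$.

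Consider the event that there are $d$ interior critical points and that $x=1$ is not a local minimizer. It has probability zero for $\theta\le0$. For $\theta>0$ it says that $Q\in(d+1)\theta K$, where

$$K=\Big\{\prod_{i=1}^d(x-z_i)-x^d\ \Big|\ -1<z_1<\dots<z_d<1\Big\}.$$

The set $K$ is nonempty, bounded and open in the $d$-dimensional space $\mathcal P_{d-1}$. The probability is therefore $(c+o(1))\theta^d$ with $c>0$, and it is not $C^d$ at $0$. Q.E.D.

**Remark.** The case $d=1$ shows that the linear perturbations of [11] and [19] do not in general give a $C^1$ law. Theorem B(b) shows that $3k-1$ is the least degree that works for all walls of order $2$. Whether the particular wall $\Sigma_2$ allows a smaller degree, necessarily at least $k$, is left open.

## V. Appendix

**(1) Kergin interpolation** ([17], [18]). For nodes $z_0,\dots,z_d\in B$ and $\phi\in C^d(B,R^s)$, put

$$K\phi(x)=\sum_{i=0}^d\int_{\Delta_i}D^i\phi(t_0z_0+\dots+t_iz_i)(x-z_0,\dots,x-z_{i-1})\,dt ,$$

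where $\Delta_i$ is the standard simplex with total measure $1/i!$. Then $K\phi\in\mathcal P_d$. If a node occurs $\mu$ times, then $K\phi$ and $\phi$ have the same $(\mu-1)$-jet there. In particular, $\mathcal P_d$ realizes arbitrary jets of orders $\mu_i-1$ at distinct points whenever $\sum\mu_i\le d+1$.

**(2) Semialgebraic sets** ([7], [21]). Let $U$ be a nonempty semialgebraic set.

- It has finitely many components, and $\dim(\overline U\setminus U)<\dim U$.
- A semialgebraic map does not raise dimension. It has a semialgebraic section over its image, and it is $C^1$ on the pieces of a finite partition into semialgebraic manifolds.
- A compact semialgebraic set has a finite triangulation compatible with any finite family of semialgebraic subsets. Applied to a compactification, this bounds the local Betti numbers of a closed semialgebraic set.
- If $\dim U\le e$, the part of $U$ in a ball of radius $R$ has $\mathcal H^e$ measure at most $C_UR^e$.

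**(3) Semialgebraic chains** ([15, Section 3], extended linearly to real coefficients). Integration over a bounded oriented semialgebraic $e$-manifold $V$ defines a current $[V]$. A finite linear combination of such currents is an $e$-chain. It can be written with disjoint manifolds, compatible with any finite family of semialgebraic sets. Its boundary, defined by $\partial T(\omega)=T(d\omega)$, is an $(e-1)$-chain. In a compatible semialgebraic triangulation, this boundary is the simplicial boundary.

**(4) Area and coarea** ([10]). If $\pi$ is $1$-Lipschitz from a Borel set $W$ to $R^N$, then $\int\#\pi^{-1}(a)\,da\le\mathcal H^N(W)$. If $V$ is a $C^1$ manifold of dimension $e$, $\theta$ is a $C^1$ function on it, and $\eta\ge0$, then

$$\int_V\eta(\theta)\,|\nabla^V\theta|\,d\mathcal H^e=\int\eta(t)\,\mathcal H^{e-1}(V\cap\{\theta=t\})\,dt .$$

**(5) Fernique's theorem** ([8]). The norm of a Gaussian random element of a separable Banach space has moments of all orders.

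**(6) Landau–Kolmogorov inequality.** On a ball, for $0\le l\le K$,

$$\|u\|_{C^l}\le C\,\|u\|_{C^0}^{1-l/K}\,\|u\|_{C^K}^{l/K}.$$

## REFERENCES

[1] M. Ancona and T. Letendre, "Multijet Bundles and Application to the Finiteness of Moments for Zeros of Gaussian Fields," arXiv preprint, 2023.

[2] A. Araujo and A. Mas-Colell, "Notes on the Smoothing of Aggregate Demand," J. of Math. Econ., 5 (1978), 113–127.

[3] J.-M. Azaïs and M. Wschebor, "On the Regularity of the Distribution of the Maximum of One-Parameter Gaussian Processes," Probab. Theory Related Fields, 119 (2001), 70–98.

[4] J.-M. Azaïs and M. Wschebor, "On the Distribution of the Maximum of a Gaussian Field with d Parameters," Ann. Appl. Probab., 15 (2005), 254–278.

[5] D. Beliaev, M. McAuley and S. Muirhead, "Smoothness and Monotonicity of the Excursion Set Density of Planar Gaussian Fields," Electron. J. Probab., 25 (2020).

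[6] D. Beliaev, S. Muirhead and A. Rivera, "A Covariance Formula for Topological Events of Smooth Gaussian Fields," Ann. Probab., 48 (2020), 2845–2893.

[7] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[8] V. I. Bogachev, *Gaussian Measures*, American Mathematical Society, 1998.

[9] E. Dierker, H. Dierker and W. Trockel, "Smoothing Demand by Aggregation with Respect to Wealth," J. of Math. Econ., 7 (1980), 227–247.

[10] H. Federer, *Geometric Measure Theory*, Springer, 1969.

[11] O. Fujiwara, "Morse Programs," Cowles Foundation Discussion Paper No. 539, 1979.

[12] A. Gabrielov, N. Vorobjov and T. Zell, "Betti Numbers of Semialgebraic and Sub-Pfaffian Sets," J. London Math. Soc., 69 (2004), 27–43.

[13] L. Gass and M. Stecconi, "The Number of Critical Points of a Gaussian Field: Finiteness of Moments," arXiv:2305.17586.

[14] V. Goryunov and D. Mond, "Vanishing Cohomology of Singularities of Mappings," Compositio Math., 89 (1993), 45–80.

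[15] R. Hardt, P. Lambrechts, V. Turchin and I. Volić, "Real Homotopy Theory of Semi-Algebraic Sets," Algebr. Geom. Topol., 11 (2011), 2477–2545.

[16] H. Th. Jongen, P. Jonker and F. Twilt, *Nonlinear Optimization in Finite Dimensions*, Kluwer, 2000.

[17] P. Kergin, "A Natural Interpolation of $C^K$ Functions," J. Approx. Theory, 29 (1980), 278–293.

[18] C. A. Micchelli and P. Milman, "A Formula for Kergin Interpolation in $R^k$," J. Approx. Theory, 29 (1980), 294–296.

[19] J. E. Spingarn and R. T. Rockafellar, "The Generic Nature of Optimality Conditions in Nonlinear Programming," Math. of OR, 4 (1979), 425–430.

[20] V. A. Vassiliev, *Complements of Discriminants of Smooth Maps: Topology and Applications*, American Mathematical Society, 1992.

[21] Y. Yomdin and G. Comte, *Tame Geometry with Application in Smooth Analysis*, Lecture Notes in Mathematics 1834, Springer, 2004.
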